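# Network flows determine the error rates of distributed non-linear estimation under independent, increasingly rare wake-ups

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed non-linear estimation in a fixed connected network. Agents wake up independently, with prescribed non-increasing probabilities, and can talk only to neighbors that are also awake. For this protocol, Sahu, Jakovetic, Bajovic and Kar give a mean square error (MSE) of $O(C_t^{-2+\zeta})$ for every $\zeta>0$, where $C_t$ is the expected number of wake-ups per agent. We ask which error rates a given wake-up budget can buy, and we answer this for all continuous sensing functions on a compact parameter set.

Give agent $l$ the budget $2c_l\sqrt t$ and link $\{i,j\}$ the capacity $c_ic_j$, and let $0<r\le1$. Under Gaussian noise, a worst-case MSE of $O(t^{-r})$ at an agent requires a Łojasiewicz-type inequality whose exponents form a flow of value $r$ into that agent. With unrestricted messages, the same inequality is sufficient under every strictly larger budget. For Lipschitz sensing, the rate $1/t$ therefore has a minimum-cut threshold. If the joint sensing map is bi-Lipschitz, the rate $C_t^{-2}$ is attained, with messages of fixed dimension for $C^1$ models on convex sets. Under Gaussian noise, on a parameter set with interior, an agent that cannot identify the parameter alone cannot improve on this rate. For regular models we also find the optimal asymptotic MSE constant under the wake-up probabilities $c_l/\sqrt t$.

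**Keywords:** Distributed estimation, Non-linear least squares, Minimax rates, Network flows, First passage percolation

## 1 Introduction

We study a network of agents that estimate a static parameter $\theta$ from streams of noisy non-linear measurements. An agent usually cannot identify $\theta$ alone, and keeping its radio on costs energy. Sahu et al. [1] save energy as follows. In slot $t$, each agent wakes up independently with probability of order $t^{-(1-\epsilon)/2}$, where $0<\epsilon<1$, and a link works only if both ends are awake. Under Lipschitz and aggregate monotonicity conditions on the sensing functions, they give the MSE rate $O(1/t)=O(C_t^{-2/(1+\epsilon)})$ for their estimator CREDO-NL.

The value $\epsilon=0$ is excluded in [1] and in its linear predecessor [2], and the protocol changes character there. Two neighbors wake up about $\sqrt t$ times each but meet only about $\log t$ times. With a probability that is only polynomially small, a group of agents hears nothing from the others for most of the time. We ask what any estimator can achieve in this regime. Our contributions are the following.

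1. For continuous sensing functions on a compact set, we characterize the achievable rates $t^{-r}$, $0<r\le 1$, by a flow condition (Theorem 4.1). Necessity holds under Gaussian noise for all estimators and all non-increasing schedules within the budget. Sufficiency needs only finite noise variance, and costs either a polylogarithmic factor or an arbitrarily small increase in the budget.
2. For Lipschitz sensing, we find the threshold budget for the rate $1/t$ (Theorem 4.2). Under the observability conditions of Corollary 4.3, the exponent $2$ is attained and is optimal for this protocol. Aggregate monotonicity is not needed.
3. For $C^1$ models on convex sets, messages of fixed dimension suffice whenever all agents are above their thresholds (Theorem 4.4).
4. For regular models at $\epsilon=0$, we obtain a mixed normal limit and, above the threshold, the optimal MSE constant (Theorem 4.5).

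We next review related work. Reference [2] asks which communication rates are compatible with an MSE of $O(1/t)$. To our knowledge, the rates in [1, 2] are the best known for this protocol, and no converse was available. Vanishing link probabilities are studied in [3]. Event-triggered estimators [4, 5] count transmissions or bits and do not charge for listening. Local SGD [6] uses coordinated rounds. These are different resource models, and they can be much cheaper (see Section 6).

Minimum cuts govern large deviations of consensus over i.i.d. networks [7]. They lead to connectivity thresholds in detection [8] and to bounds on inaccuracy rates [9]. Those results concern exponential rates of particular algorithms on stationary networks, but the idea of pricing the isolation of a set of agents comes from them. The age of information in gossip networks [10] was identified with first passage percolation by Maranzatto and Michelen [11], and we use their backward exploration on a logarithmic clock. Matching rates to hardest pairs of parameters follows Donoho and Liu [12]. The new step here is to combine the hardest pair with the cheapest pattern of link outages, and to resolve the combination by flow duality.

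Section 2 gives the model and Section 3 the estimators. Section 4 states the results, and Section 5 works out examples. Sections 6 and 7 discuss limitations and conclude. Proofs are in Appendix A.

## 2 Model and preliminaries

### 2.1 Sensing and network models

The agents form a connected undirected graph $G=(V,E)$ with $V=\{1,\dots,N\}$ and $N\ge2$. In slot $t=1,2,\dots$, agent $l$ observes
$$y_l(t)=f_l(\theta)+\gamma_l(t)\in\mathbb R^{M_l},\qquad \theta\in\Theta\subset\mathbb R^M .$$
The following assumption holds throughout.

**Assumption 1.** The set $\Theta$ is compact and each $f_l$ is continuous. The noises have mean zero and finite nonsingular covariances, are i.i.d. in time, and are independent across agents.

Each agent can whiten its own data, so we take all covariances to be identity matrices. For a pair $\theta,\theta'\in\Theta$ we write
$$D=\|\theta-\theta'\|,\qquad d_l=d_l(\theta,\theta')=\|f_l(\theta)-f_l(\theta')\| .$$

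Some results also use the next assumption.

**Assumption 2.** Each $f_l$ is Lipschitz on $\Theta$.

A set $S\subset V$ is *stably observable* if there is $\mu>0$ such that
$$\max_{l\in S}d_l\ge\mu D\quad\text{for all }\theta,\theta'\in\Theta. \tag{1}$$
We fix one $\mu$ that works for all such sets. By Cauchy–Schwarz, Assumptions 6 and 7 of [1] imply that $V$ is stably observable.

### 2.2 Preliminaries: wake-ups and their cost

Agent $l$ is awake in slot $t$ if $\psi_{l,t}=1$. The $\psi_{l,t}$ are independent Bernoulli variables with prescribed means $\zeta_{l,t}$, and they are independent of the noise. A link is *active* if both ends are awake. As in [1], the cost is $C_{l,t}=\sum_{s\le t}\zeta_{l,s}$.

A schedule is *non-increasing* if each $\zeta_{l,t}$ is non-increasing in $t$, as it is in [1, 2]. It has *budget* $c\in(0,\infty)^N$ if $C_{l,t}\le 2c_l\sqrt t+O(1)$ for every $l$. The *critical schedule*
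$$\zeta^c_{l,t}=\min\{1,\,c_l/\sqrt t\}$$
is non-increasing and has budget $c$.

In each slot, an agent first observes, then exchanges one round of messages over its active links, and then outputs $x_n(t)$. Any such procedure is an *estimator*. In the lower bounds, messages may be arbitrarily long and agents may know the whole model. The worst-case MSE at agent $n$ is
$$\mathcal E_n(t)=\sup_{\theta\in\Theta}\mathbb E_\theta\|x_n(t)-\theta\|^2 .$$

### 2.3 Preliminaries: flows

Let $\operatorname{cap}_c(A)$ be the sum of $c_ic_j$ over the links $\{i,j\}$ with exactly one end in $A$. Define
$$P_n(c)=\Big\{\varphi\in\mathbb R_+^N:\ \sum_{l\in A}\varphi_l\le\operatorname{cap}_c(A)\ \text{ for all }A\subset V\setminus\{n\}\Big\}.$$
By the max-flow min-cut theorem, these are the amounts that the agents can ship to $n$ simultaneously. The coordinate $\varphi_n$ has no upper bound. Let $P_n(c,r)$ be the nonempty polytope of those $\varphi\in P_n(c)$ with $\sum_l\varphi_l=r$.

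**Definition.** The *flow condition* $F_n(c,r)$ holds if there is $K<\infty$ such that
$$\|\theta-\theta'\|\le K\max_{\varphi\in P_n(c,r)}\ \prod_{l=1}^N\|f_l(\theta)-f_l(\theta')\|^{\varphi_l}\qquad\text{for all }\theta,\theta'\in\Theta, \tag{2}$$
with the convention $0^0=1$.

The maximum is attained at a vertex, which may depend on the pair. With infinite capacities, (2) becomes the Łojasiewicz-type inequality $D\le K(\max_ld_l)^r$.

Finally, put
$$\kappa_n(c)=\min\{\operatorname{cap}_c(S):\ n\in S,\ S\text{ is not stably observable}\},$$
with $\min\emptyset=\infty$.

## 3 Estimators that exchange cost functions

In all three estimators below, an agent initially knows only its own sensing function. Minimizers are taken over $\Theta$ and chosen measurably.

**Averaging estimator.** Let $L(t)$ be the Laplacian of the active links and $W(t)=I-L(t)/N$. Starting from $Q_{n,0}=0$, set
$$Q_{n,t}(z)=\sum_mW_{nm}(t)\big[Q_{m,t-1}(z)+\|y_m(t)-f_m(z)\|^2\big],\qquad x_n(t)\in\arg\min Q_{n,t}.$$
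This is running consensus [13] applied to least squares costs, as in log-linear social learning [14]. The messages are functions. If all components of the $f_l$ lie in a known $q$-dimensional function space, a message consists of at most $q(q+3)/2$ numbers.

**Relay estimator.** In slot $s$, agent $l$ creates a record containing $s$, its sample mean $\bar y_l(s)$ and a description of $f_l$. Agents exchange all their records over active links and keep the latest record from each origin. If agent $n$ holds records with time stamps $\tau_l$ (zero if there is none), it outputs
$$x_n(t)\in\arg\min_z\sum_l\tau_l\|\bar y_l(\tau_l)-f_l(z)\|^2 .$$

**Surrogate estimator.** This variant avoids transmitting $f_l$ by a form of defect correction [15]. Suppose that $\Theta$ is convex and each $f_l$ is $C^1$ near $\Theta$. The design parameters are $\mu$ from (1) and $\eta\in(0,\mu/2]$. By Weierstrass approximation in $C^1$, agent $l$ can choose a polynomial map $p_l$ such that $g_l=f_l-p_l$ is $\eta$-Lipschitz on $\Theta$. Starting from any $x_l(0)\in\Theta$, it relays the record
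$$(s,\ p_l,\ b_l(s)),\qquad b_l(s)=\bar y_l(s)-g_l(x_l(s-1)).$$
Agent $n$ finds the largest $u\ge1$ for which $S=\{l:\tau_l\ge u\}$ satisfies
$$\max_{l\in S}\|p_l(z)-p_l(z')\|\ge\tfrac\mu2\|z-z'\|\quad\text{for all }z,z'\in\Theta. \tag{3}$$
It outputs a minimizer of $\max_{l\in S}\|b_l(\tau_l)-p_l(z)\|$, or any point of $\Theta$ if there is no such $u$. The message dimension does not depend on $t$.

## 4 Main results

The first result characterizes the achievable rates.

**Theorem 4.1.** *Fix an agent $n$, a budget $c$ and $0<r\le1$.*

*(a) Suppose that the noise is Gaussian. If some estimator has $\mathcal E_n(t)=O(t^{-r})$ under some non-increasing schedule with budget $c$, then $F_n(c,r)$ holds.*

*(b) If $F_n(c,r)$ holds, the averaging and relay estimators have $\mathcal E_n(t)=O(t^{-r}\log^{N-1}t)$ under $\zeta^c$. They have $\mathcal E_n(t)=O(t^{-r})$ under $\zeta^{c'}$ whenever $c'_l>c_l$ for all $l$.*

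**Remark 1.** Neither estimator depends on $r$ or $c$. The power of the logarithm cannot be lowered in general (Section 5.3).

For the rate $1/t$, and for linear models, the flow condition reduces to a cut condition.

**Theorem 4.2.** *Let Assumption 2 hold.*

*(a) $F_n(c,1)$ holds if and only if $\kappa_n(c)\ge1$. Hence, if $\kappa_n(c)>1$, the averaging and relay estimators have $\mathcal E_n(t)=O(1/t)$ under $\zeta^c$. If $\kappa_n(c)<1$ and the noise is Gaussian, no estimator has this rate under any non-increasing schedule with budget $c$.*

*(b) If the $f_l$ are linear and $\Theta$ has nonempty interior, then for $0<r\le1$, $F_n(c,r)$ holds if and only if $r\le\kappa_n(c)$.*

**Remark 2.** With equal budgets, the threshold cost is $2\sqrt{t/k_n}$. Here $k_n$ is the least number of links leaving a set that contains $n$ and is not stably observable.

**Corollary 4.3.** *Let Assumption 2 hold, let $V$ be stably observable, and let $\Theta$ have nonempty interior. Suppose that all agents use the same schedule $\zeta_t$, with cost $C_t$.*

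*(a) If $\zeta_t=\min\{1,c/\sqrt t\}$ with $c>1$, the averaging and relay estimators have $\mathcal E_n(t)=O(C_t^{-2})$ at every agent.*

*(b) If the noise is Gaussian and $f_n$ is not injective, no estimator has $\mathcal E_n(t)=o(C_t^{-2})$ under any non-increasing schedule with $\zeta_1>0$.*

The next result shows that long messages are not the source of the gain.

**Theorem 4.4.** *Let $\Theta$ be convex, let each $f_l$ be $C^1$ near $\Theta$, and let $\kappa_n(c)>1$ for every $n$. Under $\zeta^c$, the surrogate estimator with sufficiently small $\eta$ has $\mathcal E_n(t)=O(1/t)$ at every agent.*

For the last result, give the links independent exponential lengths with rates $c_ic_j$. Let $T_l$ be the shortest-path distance from $n$ to $l$, and put
$$J_l=\nabla f_l(\theta)\nabla f_l(\theta)^\top\in\mathbb R^{M\times M},\qquad \Gamma=\sum_le^{-T_l}J_l .$$

**Theorem 4.5.** *Use $\zeta^c$ with any budget $c$, and let $(f_1,\dots,f_N)$ be injective on $\Theta$. Then the averaging and relay estimators are strongly consistent. Suppose further that $\theta$ is an interior point, the $f_l$ are $C^1$ near $\theta$, and $\sum_lJ_l$ is invertible.*

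*(a) The relay estimator satisfies $\sqrt t\,(x_n(t)-\theta)\Rightarrow\Gamma^{-1/2}g$, where $g$ is standard normal and independent of $\Gamma$.*

*(b) If also Assumption 2 holds and $\kappa_n(c)>1$, it satisfies $t\,\mathbb E_\theta\|x_n(t)-\theta\|^2\to\mathbb E\operatorname{tr}\Gamma^{-1}<\infty$.*

*(c) Under Gaussian noise, every estimator satisfies*
$$\lim_{\delta\downarrow0}\ \liminf_{t\to\infty}\ \sup_{\|\theta'-\theta\|\le\delta}t\,\mathbb E_{\theta'}\|x_n(t)-\theta'\|^2\ \ge\ \mathbb E\operatorname{tr}\Gamma^{-1}.$$

**Remark 3.** Part (a) holds below the threshold too, so the threshold is caused by rare long outages. The constant in (c) strictly exceeds the centralized value $\operatorname{tr}(\sum_lJ_l)^{-1}$ whenever $J_l\ne0$ for some $l\ne n$.

## 5 Examples

In this section the noise is Gaussian, all $c_l$ equal $c$, and $\lambda=c^2$.

### 5.1 Phase estimation on a ring

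Take the power grid model of [1] on a ring of $N\ge3$ buses. Fix one phase at zero and let the others range over $[-\pi/6,\pi/6]$. Bus $l$ measures a nonzero multiple of $\sin(\theta_l-\theta_{l+1})$.

A set of buses is stably observable exactly when the lines it measures connect all buses. A single bus does not qualify, and every proper cut has at least two links. Thus $\kappa_n=2\lambda$. The threshold for the rate $1/t$ is $\sqrt{2t}$ wake-ups per bus, whatever the size of the ring.

### 5.2 Non-linearity creates further phases

Let $\Theta=[-1,1]$. Take a star whose hub $n$ has $f_n=0$ and whose three leaves sense $\theta$, $\theta^3$ and $\theta^5$. For odd $p$ we have $|\theta^p-\theta'^p|\ge2^{1-p}D^p$, and the left side equals $D^p$ when $\theta'=0$. So $F_n(c,r)$ holds exactly when there are $\varphi_1,\varphi_2,\varphi_3\in[0,\lambda]$ with
$$\varphi_1+\varphi_2+\varphi_3=r,\qquad \varphi_1+3\varphi_2+5\varphi_3\le1 .$$
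Filling the cheapest coordinates first gives the optimal exponent at the hub:
$$r^*(\lambda)=\min\Big\{3\lambda,\ \frac{1+6\lambda}5,\ \frac{1+2\lambda}3,\ 1\Big\}.$$
There are transitions at $\lambda=1/9$, $1/4$ and $1$. By Theorem 4.2(b), a linear model has at most one transition.

### 5.3 A path with one informed end

Let $G$ be the path $1,\dots,N$, with $\Theta=[-1,1]$, $f_N(\theta)=\theta$ and $f_l=0$ otherwise. The threshold is $\lambda=1$. For $\lambda>1$, the optimal constant at agent $1$ is $\mathbb Ee^{T_N}=(\lambda/(\lambda-1))^{N-1}$.

At $\lambda=1$, a given link is active in slot $u$ with probability $1/u$. For $t\ge s_2>\dots>s_N\ge1$, the time stamps at agent $1$ therefore satisfy
$$\mathbb P(\tau_l=s_l\text{ for all }l\ge2)\ge\frac{s_N}t\prod_{l\ge2}\frac1{s_l}.$$
Inequality (11) below then gives $\mathcal E_1(t)\ge\mathbb E(\tau_N+K)^{-1}=\Omega(t^{-1}\log^{N-1}t)$ for every estimator. This matches Theorem 4.1(b).

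Averaging estimates is much more expensive here than averaging costs. Consider the unprojected CREDO recursion at $\epsilon=0$, with link weight $0<w\le1$ and gain $\alpha>0$:
$$x(t)=x(t-1)-wL(t)x(t-1)+\tfrac\alpha t\,e_N\big(y_N(t)-x_N(t-1)\big).$$
Let $L$ be the Laplacian of the path and $A=w\lambda L+\alpha e_Ne_N^\top$. Start the recursion after slot $\max\{\lambda,\|A\|\}$, from a common value different from $\theta$. In slot $t$ the mean error is multiplied by $I-A/t$. The lowest eigenvector of $A$ is positive, so the bias is $\Omega(t^{-\lambda_{\min}(A)})$.

The test vector $(N-l)_{l\le N}$ gives $\lambda_{\min}(A)\le6\lambda/(N(2N-1))$. Hence this recursion needs $\lambda\ge N(2N-1)/12$ to have MSE $O(1/t)$ at all agents. Its cost exceeds the threshold by a factor of order at least $N$.

## 6 Discussion

The lower bounds concern prescribed, independent wake-ups with non-increasing probabilities. The last restriction cannot be dropped. If all agents wake exactly in the slots $2^k$, relaying gives $\tau_l\ge t/2^N$ for large $t$ at cost $O(\log t)$. Wake-ups that adapt to data or to past meetings are also outside our model.

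The upper bounds save wake-ups at the expense of other resources. Messages are longer than the $M$ numbers sent by CREDO-NL, and each output requires a global minimization over $\Theta$. Constants depend on the network, and Section 5.3 shows that they can be exponential in $N$ for every estimator.

## 7 Conclusions

Under independent non-increasing wake-ups with budgets of order $\sqrt t$, the products $c_ic_j$ act as link capacities and the error exponent acts as the value of a flow. This characterizes the achievable rates up to an arbitrarily small change in the budget. For Lipschitz sensing it gives a minimum-cut threshold for the rate $1/t$. It remains open whether a recursion with the per-slot computation of CREDO-NL can reach that threshold for general non-linear models.

## Appendix A: Proof of Main Results

Throughout, $K$ denotes a positive constant that may change from line to line and does not depend on $t$, $\theta$ or $\theta'$.

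Fix $n$ and $t$. Put $S_{t+1}=\{n\}$. For $u=t,\dots,1$, obtain $S_u$ from $S_{u+1}$ by adding every agent joined to $S_{u+1}$ by a link that is active in slot $u$. Thus $l\in S_u$ exactly when $y_l(u)$ can reach $n$ by the end of slot $t$.

Let $\tau_l=\max\{u\le t:l\in S_u\}$, or $0$ if there is no such $u$. These are the time stamps of Section 3. They are non-decreasing in $t$, and $\tau_n=t$. Given the wake-ups $\psi$, every estimate $x_n(t)$ depends on the data only through the $y_l(s)$ with $s\le\tau_l$.

Define
$$a_l=\log\frac{t+1}{\tau_l+1},\qquad \operatorname{TV}_c(h)=\sum_{\{i,j\}\in E}c_ic_j|h_i-h_j|\quad(h\in\mathbb R^N).$$
A link with $\tau_j<\tau_i$ leaves $S_u$ exactly when $\tau_j<u\le\tau_i$. Also, $a_n=0$ and $G$ is connected. With $\lambda_0=\min_{\{i,j\}\in E}c_ic_j$, these facts give
$$\operatorname{TV}_c(a)=\sum_{u=1}^t\operatorname{cap}_c(S_u)\log\frac{u+1}u,\qquad \operatorname{TV}_c(a)\ge\lambda_0\max_la_l. \tag{4}$$

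### Proof of Theorem 4.1

We use four lemmas.

**Lemma 1.** *(i) If $\varphi\in P_n(c)$, $h\ge0$ and $h_n=0$, then $\varphi\cdot h\le\operatorname{TV}_c(h)$.*

*(ii) For every $b\in\mathbb R^N$ there are $v\in\mathbb R$ and $h\ge0$ such that $h_n=0$, $h_l\ge v-b_l$ for all $l$, and*
$$\min_{\varphi\in P_n(c,r)}\varphi\cdot b=rv-\operatorname{TV}_c(h).$$

*Proof.* (i) Let $A_s=\{l:h_l>s\}$. Then
$$\varphi\cdot h=\int_0^\infty\sum_{l\in A_s}\varphi_l\,ds\le\int_0^\infty\operatorname{cap}_c(A_s)\,ds=\operatorname{TV}_c(h).$$

(ii) Linear programming duality gives a multiplier $v$ for the constraint $\sum_l\varphi_l=r$, so that the minimum equals
$$rv-\max_{\varphi\in P_n(c)}\sum_l\varphi_l(v-b_l).$$
This is finite and $\varphi_n$ is unbounded, so $v\le b_n$. Setting coordinates to zero preserves $P_n(c)$. The maximum therefore equals $m=\max_{\varphi\in P_n(c)}\sum_{l\ne n}\varphi_l(v-b_l)_+$.

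By duality again, there are $\omega_A\ge0$, indexed by $A\subset V\setminus\{n\}$, with
$$\sum_{A\ni l}\omega_A\ge(v-b_l)_+\quad\text{for all }l,\qquad \sum_A\omega_A\operatorname{cap}_c(A)=m.$$
Put $h=\sum_A\omega_A\mathbf 1_A$. The triangle inequality gives $\operatorname{TV}_c(h)\le m$, and (i) gives the reverse inequality. ∎

**Lemma 2.** *Under $\zeta^c$, we have $\mathbb Ee^{\operatorname{TV}_c(a)}=O(\log^{N-1}t)$, and $\sup_t\mathbb Ee^{\beta\operatorname{TV}_c(a)}<\infty$ for $0\le\beta<1$. Moreover, $(a_l)_l\Rightarrow(T_l)_l$ as $t\to\infty$.*

*Proof.* Let $\pi_u(S)$ be the probability that some link leaving $S$ is active in slot $u$. Two distinct links involve at least three agents, so both are active with probability $O(u^{-3/2})$. The Bonferroni inequalities give
$$\pi_u(S)=\operatorname{cap}_c(S)/u+O(u^{-3/2}). \tag{5}$$
Hence $\pi_u(S)\le K/(u+1)$ and
$$1-\pi_u(S)\le\exp\Big(-\operatorname{cap}_c(S)\log\frac{u+1}u+Ku^{-3/2}\Big).$$

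A value $s$ of the vector $\tau$ determines $a$, all the sets $S_u$, and the set $U=\{u\le t:S_u\ne S_{u+1}\}$. We have $|U|\le N-1$, and each $U$ arises from at most $N^N$ values of $s$. By independence of the slots and (4),
$$\mathbb P(\tau=s)\le\prod_{u\in U}\pi_u(S_{u+1})\prod_{u\le t,\ u\notin U}(1-\pi_u(S_u))\le Ke^{-\operatorname{TV}_c(a)}\prod_{u\in U}\frac1{u+1}.$$
The terms of (4) with $u\in U$ are bounded and have been absorbed into $K$.

Let $0\le\beta\le1$ and $\rho=(1-\beta)\lambda_0/N$. Every $u\in U$ equals some $\tau_l$, so (4) gives
$$(1-\beta)\operatorname{TV}_c(a)\ge\rho\sum_{u\in U}\log\frac{t+1}{u+1}.$$
Summing over $s$ yields
$$\mathbb Ee^{\beta\operatorname{TV}_c(a)}\le K\Big(1+\sum_{u=1}^t\frac{(u+1)^{\rho-1}}{(t+1)^{\rho}}\Big)^{N-1}.$$
The sum is bounded if $\rho>0$ and is $O(\log t)$ if $\rho=0$.

For the last claim, condition on $S_{u+1}=S\ne V$. Let $q_j(S)$ be the total capacity of the links from $j\notin S$ to $S$. As in (5), agent $j$ alone is added in slot $u$ with probability $q_j(S)/u+O(u^{-3/2})$. Several agents are added with probability $O(u^{-3/2})$. The error terms sum to $o(1)$ over $\delta t\le u\le t$, for any fixed $\delta>0$.

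So, on the clock $v=\log(t/u)$, the holding time in $S$ converges to an exponential variable of rate $\operatorname{cap}_c(S)$. In the limit the next agent is $j$ with probability $q_j(S)/\operatorname{cap}_c(S)$, independently of the holding time. By lack of memory, these are the transition rules of the ball $\{l:T_l\le v\}$ (compare [11, Section 2]). There are at most $N-1$ jumps, and the claim follows. ∎

**Lemma 3.** *For a non-increasing schedule with budget $c$, there is $u_0$ such that $\zeta_{l,u}\le1/2$ for all $l$ and $u>u_0$. For every link $\{i,j\}$ and all real $0<s\le s'$,*
$$\prod_{u>u_0,\ s<u\le s'}(1-\zeta_{i,u}\zeta_{j,u})\ge K^{-1}(s/s')^{c_ic_j}.$$

*Proof.* We have $\zeta_{l,u}\le C_{l,u}/u\le Ku^{-1/2}$, which gives $u_0$. An empty product is trivial, so let the product range over $p\le u\le q$. For every $m\ge p$,
$$\sum_{u=p}^m(\zeta_{l,u}-c_lu^{-1/2})\le2c_l\sqrt m+K-2c_l(\sqrt m-\sqrt p)\le K\sqrt p .$$
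By summation by parts, every non-negative non-increasing sequence $w_u$ satisfies
$$\sum_{u=p}^q(\zeta_{l,u}-c_lu^{-1/2})w_u\le K\sqrt p\,w_p.$$
Apply this with $l=i$, $w_u=\zeta_{j,u}$, and then with $l=j$, $w_u=c_iu^{-1/2}$. Adding the two bounds gives
$$\sum_{u=p}^q\zeta_{i,u}\zeta_{j,u}\le c_ic_j\sum_{u=p}^q\frac1u+K\le c_ic_j\log\frac{s'}s+K .$$
To finish, use $\log(1-z)\ge-z-z^2$ on $[0,1/4]$ and $\sum_u(\zeta_{i,u}\zeta_{j,u})^2<\infty$. ∎

**Lemma 4.** *For the averaging and relay estimators there is a random variable $Z\ge0$ with $\mathbb E[Z\mid\psi]\le\sum_lM_l$ and*
$$d_l(x_n(t),\theta)^2\le K(1+Z)/(\tau_l+1)\quad\text{for all }l. \tag{6}$$

*Proof.* Both estimators minimize a cost of the form
$$\sum_l\sum_{s\le\tau_l}w_{l,s}\|y_l(s)-f_l(z)\|^2,$$
with weights determined by $\psi$. For relaying, $w_{l,s}=1$. For averaging, the row vector $w_{\cdot,s}=e_n^\top W(t)\cdots W(s)$ has support $S_s$.

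We claim that its positive entries lie in $[N^{1-N},1]$. Bounds of this kind are known [7, 16]. The matrix $W(s)$ is symmetric and stochastic, and its diagonal entries and other positive entries are at least $1/N$. If $S_s=S_{s+1}$, each positive entry of $w_{\cdot,s}$ is a convex combination of positive entries of $w_{\cdot,s+1}$. Otherwise the least positive entry falls by at most a factor $N$. The second case occurs at most $N-1$ times, which proves the claim.

Put
$$m_l=\sum_sw_{l,s},\qquad \xi_l=m_l^{-1/2}\sum_sw_{l,s}\gamma_l(s),\qquad Z=\sum_l\|\xi_l\|^2,$$
with $\xi_l=0$ if $\tau_l=0$. Since $w_{l,s}\le1$, we have $\mathbb E[Z\mid\psi]\le\sum_lM_l$. Comparing the cost at $x_n(t)$ with the cost at $\theta$ gives
$$\sum_lm_ld_l^2\le2\sum_l\sqrt{m_l}\,\|\xi_l\|\,d_l,$$
so $\sum_lm_ld_l^2\le4Z$. Now use $m_l\ge N^{1-N}\tau_l$, and the boundedness of $f_l$ when $\tau_l=0$. ∎

*Part (b).* Insert (6) into (2) and apply Lemma 1(i). Since $r\le1$,
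$$\|x_n(t)-\theta\|^2\le K\Big(\frac{1+Z}{t+1}\Big)^{r}\max_{\varphi\in P_n(c,r)}e^{\varphi\cdot a}\le K(1+Z)\,t^{-r}e^{\operatorname{TV}_c(a)}. \tag{7}$$
This holds under any schedule. Take expectations, first given $\psi$. Under $\zeta^c$, Lemma 2 gives the first claim. For the second, $\operatorname{TV}_c\le\beta\operatorname{TV}_{c'}$ for some $\beta<1$, and we apply Lemma 2 to $\zeta^{c'}$.

*Part (a).* Fix a pair $\theta,\theta'$. Given $\psi$, the laws of the data that can reach $n$ have Kullback–Leibler divergence $\frac12\sum_l\tau_ld_l^2$. Any densities $p,p'$ satisfy $\int\min(p,p')\ge\frac12e^{-\mathrm{KL}(p,p')}$ [17, Lemma 2.6]. Also, $\|x-\theta\|^2+\|x-\theta'\|^2\ge D^2/2$ for every $x$. Hence every estimator, under every schedule, satisfies
$$\mathcal E_n(t)\ge\frac{D^2}8\,\mathbb E\exp\Big(-\frac12\sum_l\tau_ld_l^2\Big). \tag{8}$$
Projecting the estimates onto the convex hull of $\Theta$, we may assume that $\mathcal E_n(t)\le Kt^{-r}$ for all $t\ge1$.

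Let $\delta>0$, put $b_l=-2\log(d_l+\delta)$, and take $v,h$ from Lemma 1(ii). We claim that, with $K$ independent of the pair and of $\delta$,
$$D^2\le Ke^{-rv+\operatorname{TV}_c(h)}. \tag{9}$$
If $v<0$, this holds because $\Theta$ is bounded. Otherwise choose $t=\lfloor e^v\rfloor\ge e^v/2$ and $s_l=te^{-h_l}$. Then $s_n=t$. Also $s_l\le e^{b_l}$, so $s_ld_l^2\le1$.

Let $B$ be the event that every link $\{i,j\}$ is inactive in all slots $u>u_0$ with
$$\min(s_i,s_j)<u\le\max(s_i,s_j).$$
Inactivity of a link is a decreasing event in the independent variables $\psi$. Decreasing events are positively correlated by Harris's inequality [18]. So Lemma 3 gives $\mathbb P(B)\ge K^{-1}e^{-\operatorname{TV}_c(h)}$.

On $B$, we have $S_u\subset\{l:s_l\ge u\}$ for $u_0<u\le t$. Indeed, by backward induction this set contains $S_{u+1}$, and no link leaving it is active in slot $u$. Thus $\tau_l\le\max(s_l,u_0)$ on $B$, and
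$$\sum_l\tau_ld_l^2\le N+u_0\sum_ld_l^2\le K.$$
Now (8) gives $D^2e^{-\operatorname{TV}_c(h)}\le Kt^{-r}$, which proves (9).

By Lemma 1(ii), inequality (9) says that
$$D^2\le K\max_{\varphi\in P_n(c,r)}\prod_l(d_l+\delta)^{2\varphi_l}.$$
The maximum may be taken over the finitely many vertices of $P_n(c,r)$. Letting $\delta\downarrow0$ gives (2). ∎

### Proof of Theorem 4.2

Suppose that $r\le\min\{1,\kappa_n(c)\}$. For $\theta\ne\theta'$, let $A=\{l:d_l\ge\mu D\}$. If $n\in A$, take $\varphi=re_n$. Otherwise, every set that contains $n$ and avoids $A$ violates (1), so it has capacity at least $r$. The max-flow min-cut theorem then gives $\varphi\in P_n(c,r)$ supported on $A$. In both cases
$$\prod_ld_l^{\varphi_l}\ge(\mu D)^r\ge D/K,$$
so $F_n(c,r)$ holds.

Conversely, suppose that $S\ni n$ is not stably observable and $b=\operatorname{cap}_c(S)<r$. Every $\varphi\in P_n(c,r)$ puts mass at least $r-b$ on $S$.

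For (a), let $r=1$, and let $k\ge1$ be a common Lipschitz constant. For each $\delta\in(0,1)$ there is a pair with $D>0$ and $d_l\le\delta D$ on $S$. For that pair, $\prod_ld_l^{\varphi_l}\le k\delta^{1-b}D$ for every $\varphi$. So (2) fails as $\delta\downarrow0$.

For (b), linearity gives a pair with $D>0$ and $d_l=0$ on $S$, and every product vanishes.

The rate statements in (a) follow from Theorem 4.1 and the scaling $\kappa_n(sc)=s^2\kappa_n(c)$. ∎

### Proof of Corollary 4.3

(a) A set that contains $n$ and is not stably observable is a proper subset of $V$, so $\kappa_n\ge c^2>1$. Apply Theorem 4.2 and $C_t\le2c\sqrt t$.

(b) Suppose that $\mathcal E_n(t)=o(C_t^{-2})$. Taking $D=t^{-1/2}$ in (8) gives $\mathcal E_n(t)\ge1/(Kt)$ for large $t$. Hence $C_t=o(\sqrt t)$, and the schedule has every positive budget. We use the budget with all $c_l^2=1/(2N)$.

Fix a pair with $D>0$ and $d_n=0$. If no link at $n$ is active in the slots $u_0<u\le t$, then $\tau_l\le u_0$ for all $l\ne n$. By (8), Harris's inequality and Lemma 3,
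$$\mathcal E_n(t)\ge K^{-1}\prod_{u_0<u\le t}(1-\zeta_u^2)^N=\Omega(t^{-1/2}).$$
Thus $C_t=o(t^{1/4})$, and $\zeta_t\le C_t/t=o(t^{-3/4})$. Then $\sum_t\zeta_t^2<\infty$, so the product is bounded away from zero. Since $C_t\ge\zeta_1>0$, this is a contradiction. ∎

### Proof of Theorem 4.4

Let $\sigma_n(t)$ be the largest $u\in[1,t]$ for which agent $n$'s set $S_u$ is stably observable, or $0$ if there is none. Put
$$\sigma(t)=\min_n\sigma_n(t),\qquad t^-=(\sigma(t)-1)_+.$$
Both are non-decreasing in $t$.

If $\kappa_n=\infty$, then $\sigma_n(t)=t$. Otherwise $\operatorname{cap}_c(S_u)\ge\kappa_n$ for $\sigma_n(t)<u\le t$, so (4) gives
$$\frac{t+1}{\sigma_n(t)+1}\le e^{\operatorname{TV}_c(a)/\kappa_n}.$$
By Lemma 2 there is a constant $B\ge1$, independent of $\eta$, such that
$$\mathbb E\,\frac{t+1}{t^-+1}\le B\quad\text{for all }t\ge0. \tag{10}$$

Write $\bar\gamma_l(k)$ for the mean of the first $k$ noise values of agent $l$, and define
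$$e(s)=\max_l\sup_{k\ge s}\|x_l(k)-\theta\|,\qquad \nu(s)=\mathbf 1_{\{s=0\}}+\max_l\sup_{k>s}\|\bar\gamma_l(k)\| .$$
Sample means form a reverse martingale, so Doob's inequality gives $\mathbb E\nu(s)^2\le K/(s+1)$.

Since $\eta\le\mu/2$, every stably observable set satisfies (3). Hence, if $\sigma(t)\ge1$, all estimates from slot $t$ onward use only records stamped $\sigma(t)$ or later. By (3) and minimality, such an estimate $x$ satisfies
$$\tfrac\mu2\|x-\theta\|\le2\max_{l\in S}\|b_l(\tau_l)-p_l(\theta)\|.$$
Moreover,
$$b_l(s)-p_l(\theta)=\bar\gamma_l(s)+g_l(\theta)-g_l(x_l(s-1)).$$
With $q=4\eta/\mu$, it follows that
$$e(t)\le K\nu(t^-)+q\,e(t^-).$$
This also holds when $\sigma(t)=0$, because $\nu(0)\ge1$ and $\Theta$ is bounded.

Let $t_0=t$ and $t_{k+1}=t_k^-$. The event $\{t_k=s\}$ depends only on wake-ups after slot $s$, whereas $s^-$ depends only on wake-ups up to slot $s$. So (10) gives $\mathbb E(t_k+1)^{-1}\le B^k/(t+1)$. The noise is independent of $t_k$, and therefore $\mathbb E\nu(t_k)^2\le KB^k/(t+1)$.

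Choose $\eta$ so that $q\sqrt B<1$. Since $e$ is bounded, iteration gives $e(t)\le K\sum_{k\ge1}q^{k-1}\nu(t_k)$. Minkowski's inequality yields $\mathbb Ee(t)^2\le K/(t+1)$, uniformly in $\theta$. ∎

### Proof of Theorem 4.5

*Consistency.* By (4) and Lemma 2,
$$\mathbb P\big(\max_la_l>\tfrac12\log t\big)\le Kt^{-\lambda_0/4}.$$
Apply Borel–Cantelli along $t=2^k$ and use the monotonicity of $\tau_l$ in $t$. Almost surely, $\tau_l+1\ge\sqrt{t/2}$ for all large $t$.

Let $H_t$ be the number of slots up to $t$ that have an active link. Since $\mathbb EH_t=O(\log t)$, Markov's inequality and the same argument give $H_t=O(\log^3t)$ almost surely. The weights $w_{l,s}$ of Lemma 4 change only at such slots. Summation by parts therefore gives
$$\Big\|\sum_sw_{l,s}\gamma_l(s)\Big\|\le(1+H_t)\max_{k\le\tau_l}\Big\|\sum_{s\le k}\gamma_l(s)\Big\|.$$
By the law of the iterated logarithm, $Z=O(\log^7t)$ almost surely. Now (6) shows that $d_l(x_n(t),\theta)\to0$ for every $l$. Injectivity and compactness give $x_n(t)\to\theta$.

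*Part (a).* For the relay estimator, $\xi_l=\tau_l^{-1/2}\sum_{s\le\tau_l}\gamma_l(s)$. Apply Lemma 2, and the central limit theorem conditionally on $\psi$. This gives
$$(\tau_l/t,\ \xi_l)_l\Rightarrow(e^{-T_l},\ \xi_l^*)_l,$$
where the $\xi^*_l$ are independent standard normal vectors, independent of $T$.

By consistency, $x_n(t)$ is eventually an interior minimizer close to $\theta$. Its first-order condition gives
$$\Big(\sum_l\frac{\tau_l}tJ_l+o_P(1)\Big)\sqrt t\,(x_n(t)-\theta)=\sum_l\sqrt{\frac{\tau_l}t}\,\nabla f_l(\theta)\,\xi_l+o_P(1).$$
The matrix on the left and the vector on the right converge jointly. The limiting matrix is $\Gamma$, which is almost surely invertible. Given $T$, the limiting vector is $\mathcal N(0,\Gamma)$. This proves (a).

*Part (b).* By Theorem 4.2, $F_n(\sqrt\beta\,c,1)$ holds for some $0<\beta<1$. So (7) gives
$$t\|x_n(t)-\theta\|^2\le KXY,\qquad X=1+Z,\quad Y=e^{\beta\operatorname{TV}_c(a)}.$$
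The variable $Y$ depends only on $\psi$. By Lemma 2, it is bounded in $L^p$ for some $p>1$.

The variables $\|k^{-1/2}\sum_{s\le k}\gamma_l(s)\|^2$, $k\ge1$, converge in law and have the same mean as their limit, so they are uniformly integrable. Hence $\mathbb E[X\mathbf 1_{X>R}\mid\psi]\to0$ as $R\to\infty$, uniformly in $t$ and $\psi$. The bound
$$XY\mathbf 1_{XY>R^2}\le XY\mathbf 1_{X>R}+XY\mathbf 1_{Y>R}$$
then shows that $XY$ is uniformly integrable. Thus (b) follows from (a).

*Part (c).* Choose a smooth prior density supported in the $\delta$-ball around $\theta$, with finite Fisher information matrix $I_0$. Let $\bar J_l$ be the prior mean of $J_l$. The van Trees inequality [19] bounds the Bayes MSE matrix from below by the inverse of the sum of $I_0$ and the prior mean of the data's Fisher information. Applied given $\psi$, it yields
$$\sup_{\|\theta'-\theta\|\le\delta}\mathbb E_{\theta'}\|x_n(t)-\theta'\|^2\ge\mathbb E\operatorname{tr}\Big(\sum_l\tau_l\bar J_l+I_0\Big)^{-1}. \tag{11}$$
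Multiply by $t$. For small $\delta$, Lemma 2 and Fatou's lemma bound the lower limit from below by $\mathbb E\operatorname{tr}(\sum_le^{-T_l}\bar J_l)^{-1}$. As $\delta\downarrow0$ we have $\bar J_l\to J_l$, and a second use of Fatou's lemma completes the proof. ∎

## References

1. A. K. Sahu, D. Jakovetic, D. Bajovic, S. Kar, Communication efficient distributed weighted non-linear least squares estimation. EURASIP J. Adv. Signal Process. 2018:66 (2018).
2. A. K. Sahu, D. Jakovetic, S. Kar, Communication optimality trade-offs for distributed estimation. arXiv:1801.04050.
3. P. Bianchi, G. Fort, W. Hachem, Performance of a distributed stochastic approximation algorithm. arXiv:1203.1505.
4. X. He, Y. Xing, J. Wu, K. H. Johansson, Event-triggered distributed estimation with decaying communication rate. arXiv:2103.06035.
5. J. Ke, X. Lu, Y. Zhao, J.-F. Zhang, Signal-comparison-based distributed estimation under decaying average data rate communications. arXiv:2405.18694.
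6. A. Spiridonoff, A. Olshevsky, I. C. Paschalidis, Communication-efficient SGD: from local SGD to one-shot averaging. NeurIPS (2021).
7. D. Bajovic, J. Xavier, J. M. F. Moura, B. Sinopoli, Consensus and products of random stochastic matrices: exact rate for convergence in probability. arXiv:1202.6389.
8. D. Bajovic, D. Jakovetic, J. M. F. Moura, J. Xavier, B. Sinopoli, Large deviations performance of consensus+innovations distributed detection with non-Gaussian observations. arXiv:1111.4555.
9. D. Bajovic, Inaccuracy rates for distributed inference over random networks with applications to social learning. arXiv:2208.05236.
10. R. D. Yates, The age of gossip in networks. arXiv:2102.02893.
11. T. J. Maranzatto, M. Michelen, Age of gossip from connective properties via first passage percolation. arXiv:2409.12710.
12. D. L. Donoho, R. C. Liu, Geometrizing rates of convergence, II. Ann. Statist. 19 (1991).
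13. P. Braca, S. Marano, V. Matta, Enforcing consensus while monitoring the environment in wireless sensor networks. IEEE Trans. Signal Process. 56 (2008).
14. A. Lalitha, T. Javidi, A. D. Sarwate, Social learning and distributed hypothesis testing. IEEE Trans. Inf. Theory 64 (2018).
15. H. J. Stetter, The defect correction principle and discretization methods. Numer. Math. 29 (1978).
16. J. Lorenz, A stabilization theorem for dynamics of continuous opinions. Physica A 355 (2005).
17. A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer (2009).
18. T. E. Harris, A lower bound for the critical probability in a certain percolation process. Proc. Cambridge Philos. Soc. 56 (1960).
19. H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley (1968).
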